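# A Short Proof of the Local Stability of Power-Imbalance Allocation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-Imbalance Allocation Control (PIAC) is a secondary frequency control law due to Xi, Dubbeldam, Lin and van Schuppen. Their main theorem concerns a connected lossless network with constant voltages and injections, positive damping at all non-passive nodes, and $C^2$ costs with positive second derivative. If the closed loop has a synchronous state with all line angle differences below $\pi/2$, then this state is the only equilibrium in that region and attracts all nearby consistent initial states. We derive both conclusions from one linear lemma, whose proof consists of one summation and one inner product. No Lyapunov function, invariance principle or power flow uniqueness theorem is needed. Under the same assumptions, the proof shows that the local convergence is exponential, and it also covers the multi-area control law.

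## 1 Introduction

After a change of load, primary control brings the frequencies of a power network to a common value, which in general is not the nominal one. Secondary control has to remove this offset, preferably at minimal cost. In *Power-Imbalance Allocation Control* (PIAC), proposed by Xi et al. [1], a coordinator estimates the total power imbalance from frequency measurements and divides it among the controllers at equal marginal costs.

This paper is about the main stability result for PIAC, [1, Theorem 2]. For a lossless network with strictly convex costs, and under the assumptions recalled below, it says that an equilibrium with line angle differences below $\pi/2$ is unique and locally attractive. The original proof combines a three-term Lyapunov function, an invariance principle for *Differential Algebraic Equations* (DAEs), and earlier results on the uniqueness of power flows.

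We show that both parts of the theorem are statements about one linear system with a complex parameter $s$. The difference of two equilibria solves this system with $s=0$. An eigenvector of the linearized closed loop solves it with $s$ equal to the eigenvalue. A few lines show that there is no nonzero solution with $\operatorname{Re}s\ge0$. The only outside results used are the mean value theorem, the implicit function theorem and stability by linearization for ordinary differential equations.

Section 2 fixes the model. Section 3 recalls the control law and its assumptions, and reviews earlier proofs. The theorem is stated and proved in Section 4, and Section 5 closes the paper.

## 2 The model

We use the model of [1]. The network is a connected graph $(\mathcal V,\mathcal E)$ on $n$ nodes, with lossless lines and constant voltages. The effective susceptances satisfy $B_{ij}=B_{ji}>0$ on the lines and vanish otherwise. The nodes are divided into synchronous machines $\mathcal V_M$, frequency dependent devices $\mathcal V_F$ and passive loads $\mathcal V_P$. Node $1$ is a machine, and $n_M=|\mathcal V_M|$.

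The inertias and droop coefficients form diagonal $n\times n$ matrices $M$ and $D$. Here $M_i>0$ on $\mathcal V_M$, $D_i>0$ on $\mathcal V_M\cup\mathcal V_F$, and all other entries are zero. With phase angles $\theta$, frequency deviations $\omega$, power injections $P$ and control inputs $u$, the dynamics are

$$
\dot\theta_i=\omega_i\quad(i\in\mathcal V_M\cup\mathcal V_F),\qquad M\dot\omega+D\omega=P-p(\theta)+u, \tag{1}
$$

where

$$
p_i(\theta)=\sum_{j}B_{ij}\sin(\theta_i-\theta_j).
$$

The entries $\omega_i$ with $i\in\mathcal V_P$ are placeholders, since they are always multiplied by zero. We write $\mathbf 1$ for the all-ones vector and $x^H$ for the conjugate transpose of $x$. Note that $\mathbf 1^Tp(\theta)=0$.

Connectedness is used tacitly in [1]. Without it, the angles of one component could be shifted, and no equilibrium would be unique.

## 3 Secondary frequency control by PIAC

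### 3.1 Problem formulation

The secondary controllers sit at a nonempty set $\mathcal V_K\subseteq\mathcal V_M\cup\mathcal V_F$, and controller $i$ has the cost function $J_i$. The following assumptions are those of [1], with the same numbering.

**Assumption 1.** The vector $P$ is constant, and its sum can be balanced by admissible control inputs.

**Assumption 2.** Each $J_i:\mathbb R\to\mathbb R$ is of class $C^2$, with $J_i''>0$.

**Assumption 3.** A coordinator receives the frequency deviations of $\mathcal V_M\cup\mathcal V_F$ and sends the inputs to $\mathcal V_K$, without delay.

At a price $\lambda$, the inputs are $u_i(\lambda)=(J_i')^{-1}(\lambda)$ for $i\in\mathcal V_K$ and $u_i(\lambda)=0$ otherwise. The price ranges over the open interval $\Lambda$ on which all these inverses are defined. By Assumption 2, $u$ is $C^1$ on $\Lambda$, and $u_i'>0$ for $i\in\mathcal V_K$. The PIAC law with gain $k>0$ is

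$$
\dot\eta=\mathbf 1^TD\omega,\qquad 0=\mathbf 1^Tu(\lambda)+k(\mathbf 1^TM\omega+\eta),\qquad u=u(\lambda). \tag{2}
$$

**Assumption 4.** The closed loop (1), (2) has a synchronous state, that is, a solution with $\theta(t)=\theta^*+\omega_{syn}t\,\mathbf 1$, such that $|\theta_i^*-\theta_j^*|<\pi/2$ on every line.

The problem is to show that, up to a common rotation of the angles, this state is the only synchronous state obeying these bounds, and that it is locally attractive.

### 3.2 A brief review of stability proofs

The proof in [1] takes the uniqueness of the angles from earlier work on power flows, such as [2], and checks that the algebraic equations are regular. It then introduces a function $V_1+\alpha V_2+V_3$. To show that this function decreases, it expands a square, determines the sign of the cross terms, completes further squares and chooses $\alpha$ large. It next computes the gradient and Hessian of the function, identifies the invariant set, and applies a Lyapunov/LaSalle theorem for DAEs. Of these steps we keep only the regularity check.

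The stability of the later multi-level version of PIAC is also proved by the Lyapunov method [3]. A modal analysis of two variants of PIAC is given in [4], for a linearized network of identical machines with identical quadratic costs. We know of no earlier proof of [1, Theorem 2] by linearization.

The individual ideas used below are known.

- Summing the node equations to isolate the imbalance estimate is the design principle of PIAC [1, Theorem 1(a)]. We rederive the linear form that we need. A related decoupling is used for another controller in [5].
- Locating eigenvalues by an inner product with the eigenvector is classical for damped vibrations [6]. See [7] for the corresponding eigenvalue problem of the swing equations.
- Passive nodes are eliminated and the remaining system is linearized in the analysis of droop-controlled inverters in [8].
- Deducing uniqueness of power flows from the monotonicity of the sine is classical; see [2].

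Our contribution is to arrange these ideas into one lemma that gives the whole theorem.

## 4 Stability analysis of PIAC

### 4.1 Single-area implementation

In the relative angles $\varphi_i=\theta_i-\theta_1$, the closed loop reads

$$
\begin{align}
\dot\varphi_i&=\omega_i-\omega_1,\qquad i\in\mathcal V_M\cup\mathcal V_F, \tag{3a}\\
M\dot\omega+D\omega&=P-p(\varphi)+u(\lambda), \tag{3b}\\
\dot\eta&=\mathbf 1^TD\omega, \tag{3c}\\
0&=\mathbf 1^Tu(\lambda)+k(\mathbf 1^TM\omega+\eta). \tag{3d}
\end{align}
$$

Subscripts $M,F,P$ denote restriction to $\mathcal V_M,\mathcal V_F,\mathcal V_P$. As in [1], the state is $z=(\varphi,\omega_M,\eta,\lambda)$, and the rows $\mathcal V_F$ of (3b) express $\omega_F$ as a $C^1$ function of $z$. The *algebraic equations* are (3d) and the rows $\mathcal V_P$ of (3b). Put

$$
\Phi=\{\varphi\in\mathbb R^n:\ \varphi_1=0,\ |\varphi_i-\varphi_j|<\pi/2\text{ on every line}\},\qquad
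\Psi=\Phi\times\mathbb R^{n_M}\times\mathbb R\times\Lambda .
$$

The following is [1, Theorem 2], with convergence strengthened to exponential convergence.

**Theorem 1.** *Consider the network of Section 2 under Assumptions 1–4, with any gain $k>0$.*

*(a) The system (3) has exactly one equilibrium $z^*$ in $\Psi$. Its frequency deviations are zero, and $\mathbf 1^T(P+u(\lambda^*))=0$.*

*(b) There are a domain $\Psi^d\subset\Psi$ containing $z^*$ and constants $C,\gamma>0$ such that the trajectory from any $z^0\in\Psi^d$ satisfying the algebraic equations exists for all $t\ge0$ and obeys*

$$
\|z(t)-z^*\|\le Ce^{-\gamma t}\|z^0-z^*\|.
$$

By a *Laplacian* we mean a matrix $L$ with $(Lx)_i=\sum_jc_{ij}(x_i-x_j)$, where the weights $c_{ij}=c_{ji}$ are positive on the lines and zero elsewhere. It satisfies $\mathbf 1^TL=0$. Since the graph is connected,

$$
x^HLx=\sum_{\{i,j\}\in\mathcal E}c_{ij}|x_i-x_j|^2>0\qquad\text{whenever }x_1=0\text{ and }x\ne0. \tag{4}
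$$

In the next lemma, $x,w,y,\mu$ play the role of increments of $\varphi,\omega,\eta,\lambda$.

**Lemma 1.** *Let $L$ be a Laplacian, let $a\in\mathbb R^n$ satisfy $\mathbf 1^Ta>0$, and let $\operatorname{Re}s\ge0$. If $x,w\in\mathbb C^n$ and $y,\mu\in\mathbb C$ satisfy $x_1=0$ and*

$$
\begin{align}
sx&=w-w_1\mathbf 1, \tag{5a}\\
(sM+D)w&=-Lx+\mu a, \tag{5b}\\
sy&=\mathbf 1^TDw, \tag{5c}\\
0&=\mu\,\mathbf 1^Ta+k(\mathbf 1^TMw+y), \tag{5d}
\end{align}
$$

*then $x,w,y,\mu$ are all zero.*

*Proof:* First put $\sigma=\mathbf 1^TMw+y$ and sum the rows of (5b). With (5c) and (5d), this gives

$$
s\sigma=\mu\,\mathbf 1^Ta=-k\sigma .
$$

Since $s\ne-k$, we get $\sigma=0$ and $\mu=0$.

Second, multiply (5b) by $w^H$. By (5a), $w^HLx=\bar s\,x^HLx$, so the real part of the result is

$$
(\operatorname{Re}s)\,(w^HMw+x^HLx)+w^HDw=0 .
$$

No term is negative, so $w$ vanishes on $\mathcal V_M\cup\mathcal V_F$, and $Mw=Dw=0$. Now (5b) reads $Lx=0$, so $x=0$ by (4). Finally, $w=w_1\mathbf 1=0$ and $y=\sigma=0$. $\square$

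The rows $\mathcal V_P$ of (5a) have no counterpart in (3). They impose no restriction, because $w_P$ does not enter (5b)–(5d). Whenever we apply the lemma, we take these rows as the definition of $w_P$.

*Proof of Theorem 1:* (a) Along the solution of Assumption 4, $\varphi$ and $\omega$ are constant. Hence $\lambda$ is constant by (3b), and $\eta$ is constant by (3d). This solution is therefore an equilibrium $z^*\in\Psi$. Equation (3c) gives $\omega_{syn}=0$, and summing (3b) gives $\mathbf 1^T(P+u(\lambda^*))=0$.

Let $z\in\Psi$ be any equilibrium, and put

$$
(x,w,y,\mu)=(\varphi-\varphi^*,\ \omega-\omega^*,\ \eta-\eta^*,\ \lambda-\lambda^*).
$$

The sine has positive derivative on $(-\pi/2,\pi/2)$, and so does $u_i$ on $\Lambda$ for $i\in\mathcal V_K$. The mean value theorem, applied to each line and each controller, gives

$$
p(\varphi)-p(\varphi^*)=Lx,\qquad u(\lambda)-u(\lambda^*)=\mu a,
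$$

for some Laplacian $L$ and some $a$ with $\mathbf 1^Ta>0$. Subtracting the equilibrium equations of $z^*$ from those of $z$ thus gives (5) with $s=0$. By Lemma 1, $z=z^*$.

(b) Now let $a=u'(\lambda^*)$ and $L=p'(\varphi^*)$. This is the Laplacian with weights $B_{ij}\cos(\varphi_i^*-\varphi_j^*)$. Omit the constant $\varphi_1$, and split $z$ into $\zeta=(\varphi_P,\lambda)$ and the remaining variables $\xi$.

The Jacobian of the algebraic equations with respect to $\zeta$ at $z^*$ is $\operatorname{blkdiag}(-L_{PP},\mathbf 1^Ta)$. It is invertible by (4), since $1\notin\mathcal V_P$. The implicit function theorem gives open balls $X,Y$ about $\xi^*,\zeta^*$, with $X\times Y\subset\Psi$, and a $C^1$ map $h:X\to Y$ whose graph is the solution set of the algebraic equations in $X\times Y$. In $X\times Y$, the system (3) is therefore equivalent to

$$
\dot\xi=f(\xi),\qquad \zeta=h(\xi),\qquad\text{with } f\in C^1 .
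$$

Suppose that $f'(\xi^*)v=sv$ with $v\ne0$. By the chain rule, $e^{st}(v,h'(\xi^*)v)$ solves the linearization of (3) at $z^*$. Cancelling $e^{st}$ gives a nonzero solution of (5). By Lemma 1, $\operatorname{Re}s<0$. Hence $\xi^*$ is exponentially stable by Theorem A.1.

Choose an open ball $X_0$ about $\xi^*$ so small that the solutions starting in it stay in a fixed closed ball inside $X$, and put $\Psi^d=X_0\times Y$. For a consistent $z^0\in\Psi^d$, the curve $(\xi(t),h(\xi(t)))$ stays in a compact subset of $X\times Y$, so it is the unique trajectory of (3) from $z^0$. Since $h$ is Lipschitz on the closed ball, the exponential estimate passes from $\xi$ to $z$. $\square$

### 4.2 Multi-area implementation

Let $\mathcal V$ be partitioned into areas $A_1,\dots,A_m$, each containing a controller, and let $\mathbf 1_r$ be the indicator vector of $A_r$. Area $r$ has its own gain $k_r>0$, integrator $\eta_r$ and price $\lambda_r$, and its controllers apply $u_i=(J_i')^{-1}(\lambda_r)$. Flows on internal lines cancel, so the export of the area is $\mathbf 1_r^Tp(\varphi)$. The nominal exports $P_{ex,r}^*$ sum to zero. The multi-area law of [1] replaces (3c) and (3d) by

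$$
\dot\eta_r=\mathbf 1_r^T\big(D\omega+p(\varphi)\big)-P^*_{ex,r},\qquad
0=\mathbf 1_r^Tu+k_r(\mathbf 1_r^TM\omega+\eta_r). \tag{6}
$$

**Corollary 1.** *If Assumptions 1–4 hold for the closed loop (3a), (3b), (6), then so do the conclusions of Theorem 1, with one pair $(\eta_r,\lambda_r)$ per area in the state.*

*Proof:* In (5b), the term $\mu a$ becomes $\sum_r\mu_ra_r$, where $a_r$ is supported on $A_r$ and $\mathbf 1^Ta_r>0$. With $\sigma_r=\mathbf 1_r^TMw+y_r$, equations (5c) and (5d) become

$$
sy_r=\mathbf 1_r^T(Dw+Lx),\qquad 0=\mu_r\mathbf 1^Ta_r+k_r\sigma_r .
$$

Summing (5b) over $A_r$ gives $s\sigma_r=\mu_r\mathbf 1^Ta_r=-k_r\sigma_r$, so $\sigma_r=\mu_r=0$. The second step of Lemma 1 is unchanged.

The proof of Theorem 1 now applies with two modifications. The equality $\omega_{syn}=0$ follows by summing the first equation of (6) over $r$. The Jacobian of the algebraic equations is $\operatorname{blkdiag}(-L_{PP},\mathbf 1^Ta_1,\dots,\mathbf 1^Ta_m)$, which is again invertible. $\square$

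## 5 Conclusion

Under the assumptions of [1], uniqueness in $\Psi$ and local exponential stability of the PIAC equilibrium follow from the same linear computation. Summing the node equations removes the controller, and the damping then excludes every remaining mode with $\operatorname{Re}s\ge0$. The argument allows arbitrary positive gains, heterogeneous costs and all three types of nodes. Like the theorem in [1], it does not quantify the domain of attraction. For that question a Lyapunov function remains the natural tool.

## Appendix A Preliminaries on linearization

**Theorem A.1** ([9, Theorem 4.7 and Corollary 4.3]). *Let $f$ be a $C^1$ vector field near $\xi^*\in\mathbb R^N$ with $f(\xi^*)=0$. Suppose that every eigenvalue of $f'(\xi^*)$ has negative real part. Then there are $\delta,C,\gamma>0$ such that every solution of $\dot\xi=f(\xi)$ with $\|\xi(0)-\xi^*\|<\delta$ exists for all $t\ge0$ and satisfies $\|\xi(t)-\xi^*\|\le Ce^{-\gamma t}\|\xi(0)-\xi^*\|$.*
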